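\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}_{\ell_p}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bz}{\bm{z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

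\begin{document}
\title{Minimax Stationarity Rates over the Nonconvex $\ell_p$ Ball for Polynomial Query Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid Frank-Wolfe and gradient projection method of Yang, Wang, Zhu and Wang approaches stationarity over the nonconvex $\ell_p$ ball in $\R^n$, $0<p<1$, at the rate $O(1/\sqrt{k})$. We determine how far this can be improved for objectives with a Lipschitz gradient. The error is the Frank-Wolfe gap at interior points and the scaled KKT residual at boundary points. For large $n$ and any number $k\ge2$ of queries bounded by a fixed polynomial in $n$, the best worst-case error of a randomized first-order algorithm is of exact order $\min\{n^{1-2/p},k^{-1/2}\}$. The first term is attained with two gradients, and the second by the hybrid method. Hence, for $n$ at least a fixed positive power of $1/\epsilon$, the cost of accuracy $\epsilon$ drops from $\Theta(\epsilon^{-2})$ queries to two as $n$ crosses a constant-factor window around $\epsilon^{-p/(2-p)}$. For the distance to the normal cone and the same budgets, the order is $\min\{n^{1/2-1/p},k^{-1/2}\}$ on the $\ell_p$ ball, and $k^{-1/2}$ for smooth increasing concave regularizers with finite slope at zero. The lower bounds come from a hard function whose descent path has bounded $\ell_p$ quasi-norm however long it is.
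\end{abstract}

{\small\textbf{\textit{Keywords---}} Non-Lipschitz optimization, Nonconvex $\ell_p$ ball, Frank-Wolfe variants, Oracle complexity, Lower bounds}

\section{Introduction}
Consider, for a fixed $p\in(0,1)$, the task of finding an approximate stationary point of
\begin{equation}\label{eq:P}\tag{$\mathscr{P}$}
\min_{\bx\in\R^n}\ f(\bx)\qquad\textrm{s.t.}\quad \bx\in\B:=\{\bx\mid \|\bx\|_p^p\le1\}.
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as:f}
The function $f:\R^n\to\R$ is of class $C^2$, and $\|\nabla f(\bx)-\nabla f(\by)\|_2\le\|\bx-\by\|_2$ for all $\bx,\by\in\R^n$.
\end{assumption}

Other radii and Lipschitz constants reduce to this case by rescaling. We also treat the feasible sets
\begin{equation}\label{eq:Omega}
\Omega_\phi:=\Big\{\bx\in\R^n\ \Big|\ \sum_{i=1}^n\phi(|x_i|)\le\gamma\Big\}
\end{equation}
for regularizers that, unlike $t^p$, have finite slope at zero.

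\begin{assumption}\label{as:phi}
The function $\phi$ is concave and continuously differentiable on $[0,\infty)$, with $\phi(0)=0$ and $\phi'>0$. Moreover, $\gamma=\phi(R)$ for some $R>0$.
\end{assumption}

This covers the Exp, Log, Geman and Arctan regularizers listed in \cite{source}.

Yang, Wang, Zhu and Wang \cite{source} solve \eqref{eq:P} by taking Frank-Wolfe (FW) steps inside the ball and gradient projection (GP) steps on its boundary. They measure progress by the FW gap inside and by a scaled KKT residual on the boundary, and obtain the rate $O(1/\sqrt k)$. This is the optimal rate without constraints \cite{cdhs}, so one might expect the usual high-dimensional lower bound to carry over. It does not. The boundary of $\B$ contains points of Euclidean norm $n^{1/2-1/p}$, and we show that in high dimension two gradients are enough to find an almost stationary boundary point.

In this paper, we prove that this is the only way to improve the order of the rate with a polynomial budget. For fixed $K$, large $n$ and $2\le k\le n^K$, the minimax error after $k$ queries is of order
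\[
\min\{n^{1-2/p},\ k^{-1/2}\}.
\]
For example, let $p=1/2$. Two gradients give error $O(n^{-3})$. The next $n^6$ queries improve the worst case by at most a constant factor. For larger polynomial budgets, the hybrid method is optimal.

\subsection{Related Literature and Our Contributions}

\textbf{Relation with methods for \eqref{eq:P}.} Iteration bounds for nonconvex sparsity constraints are given in \cite{boob} for a level-constrained proximal point method and in \cite{source} for the hybrid method. The constant in the latter bound grows with $n$. For convex feasible sets, the $O(1/\sqrt k)$ bound on the FW gap is due to Lacoste-Julien \cite{lj}, and lower bounds for this gap with stochastic gradients appear in \cite{bk}. We know of no earlier oracle lower bound for stationarity in \eqref{eq:P}.

\textbf{Relation with lower bounds for stationary points.} Carmon, Duchi, Hinder and Sidford \cite{cdhs} prove the $\Omega(\epsilon^{-2})$ bound using a chain of about $\epsilon^{-2}$ coordinates of size $\epsilon$. Only about $\epsilon^{-p}$ such coordinates fit in $\B$, and the dimension they need lies where our problem is solved by two queries. Low dimensions were studied in \cite{vavasis,bm,hz}. The $\Omega(\epsilon^{-2})$ bound on the whole space is now known in logarithmic dimension, as a consequence of \cite{wu}, and in dimension seven, by Zhou, Liu and Suzuki \cite{zls}. Bounded domains are easier: Ou, Paudice and Wang \cite{opw} show that the randomized complexity on $[0,1]^d$, for fixed $d\ge6$, is $\epsilon^{-2d/(d+4)}$ up to logarithms. We need the exponent $2$ itself within a set of bounded $\ell_p$ quasi-norm. We must also control the residual on all of its boundary, including the lower-dimensional faces, where stationarity puts no condition on the zero coordinates.

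Several ingredients of our construction have precedents. Chains that reveal one random direction per query come from \cite{ws,cdhs}. A valley accompanied by a sloping ridge is used in \cite{fghs,hz}, and hard paths are nested across scales in \cite{zls,opw,sb}. Our penalty on nonadjacent pairs is modeled on the quadratic form of Motzkin and Straus \cite{ms}. The new ingredient is a ``clock'' that runs many copies of a hard function in succession while pushing only a bounded number of its own coordinates away from zero. The proofs use no results from these papers.

Our contributions are as follows. The lower bounds assume that $n$ is large and that $k\le n^K$ for a fixed $K$.
\begin{itemize}
\item[1.] \textbf{A sparse hard family.} We construct functions on which every algorithm is likely to be left with $\|\nabla f\|_\infty=\Omega(k^{-1/2})$, although at each point $-\nabla f$ pulls all coordinates toward zero except for a set of small $\ell_p$ mass (Theorem \ref{thm:hard}).
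\item[2.] \textbf{Exact rates on the $\ell_p$ ball.} We find the minimax order, without logarithmic loss, for both the scaled and the unscaled residual (Theorem \ref{thm:main}). The upper bounds include a new two-query algorithm and a dimension-free analysis of the hybrid method.
\item[3.] \textbf{The role of the non-Lipschitz constraint.} Under Assumption \ref{as:phi}, high dimension gives no shortcut, and the minimax order of the unscaled residual is $k^{-1/2}$. The same holds for the FW gap on the $\ell_1$ ball (Theorem \ref{thm:lip}).
\end{itemize}

\subsection{Organization}
The hard family is built in \S\ref{sec:hard}. The lower and upper bounds are derived in \S\ref{sec:rates}, and \S\ref{sec:con} concludes. Two longer calculations are deferred to Appendix \ref{app}.

\subsection{Notation and Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$ and $\I(\bx)=\{i\mid x_i\ne0\}$, and $\bx_S$ is the restriction of $\bx$ to $S$. An unmarked norm is the Euclidean norm or its operator norm, and $\|H\|_{C^2}:=\sup(|H|+\|\nabla H\|+\|\nabla^2H\|)$. The support of a function is understood to be closed. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

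We use the following normal cones, see \cite[\S1.3]{source} and \cite[Proposition 10.3]{rw}. They equal $\{\bm0\}$ at interior points, and at boundary points
\begin{align*}
N_{\B}(\bx)&=\{\bv\mid \exists\,\xi\ge0:\ v_i=\xi\sgn(x_i)|x_i|^{p-1}\text{ for } i\in\I(\bx)\},\\
N_{\Omega_\phi}(\bx)&=\{\xi\bv\mid \xi\ge0,\ v_i=\sgn(x_i)\phi'(|x_i|)\text{ for }i\in\I(\bx),\ \|\bv\|_\infty\le\phi'(0)\}.
\end{align*}

\begin{definition}[Optimality errors]
For a feasible set $\Omega$, let $D(\bx):=\dist(-\nabla f(\bx),N_\Omega(\bx))$. For $\bx\in\B$, let
\[
E(\bx):=\begin{cases}
\la\nabla f(\bx),\bx\ra+\|\nabla f(\bx)\|_\infty,&\|\bx\|_p<1,\\[1mm]
\min\limits_{\xi\ge0}\ \sum_{i}\big|x_i\nabla_if(\bx)+\xi|x_i|^p\big|,&\|\bx\|_p=1.
\end{cases}
\]
\end{definition}
The first line is the FW gap $\max_{\bm s\in\B}\la\nabla f(\bx),\bx-\bm s\ra$. The second is the residual $\mathrm R_{\rm opt}$ of \cite[\S4.1]{source}, with the best multiplier and without the factor $1/n$.

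We recall the hybrid method with step size $\beta\in(0,1)$ and known Lipschitz constant. At an interior point $\bx$, it takes a vertex $\bm s$ minimizing $\la\nabla f(\bx),\cdot\ra$ and moves to $\bx+\alpha(\bm s-\bx)$, where $\alpha=\min\{1,E(\bx)/\|\bm s-\bx\|^2\}$. If that point is infeasible, the step is \emph{truncated}: $\alpha$ is reduced so that the new point is on the boundary. At a boundary point $\bx$, the method moves to the projection $\bx^+$ of $\bx-\beta\nabla f(\bx)$ onto
\[
\Big\{\by\ \Big|\ \I(\by)\subseteq\I(\bx),\ x_iy_i\ge0\ \forall i,\ \sum_{i\in\I(\bx)}|x_i|^{p-1}(|y_i|-|x_i|)\le0\Big\}\subseteq\B .
\]
The optimality conditions of this projection give a multiplier $\xi\ge0$ such that, for $i\in\I(\bx)$,
\begin{equation}\label{eq:gp}
\begin{gathered}
|x_i^+|=\max\{|x_i|-\beta r_i,0\},\qquad r_i:=\sgn(x_i)\nabla_if(\bx)+\xi|x_i|^{p-1},\\
\xi\sum_{i\in\I(\bx)}|x_i|^{p-1}(|x_i^+|-|x_i|)=0.
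\end{gathered}
\end{equation}
The rate in \cite[\S3.3]{source} is stated for the square of a variant of $E$ that is scaled by the next iterate. We call this variant $E^\beta$. It equals $\sum_{i\in\I(\bx)}|r_ix_i^+|$ on the boundary and $E$ in the interior.

\begin{definition}[Minimax error]
A \emph{$k$-query algorithm} adaptively chooses $k$ points of $\R^n$, possibly at random, and receives $f$ and $\nabla f$ at each. It then outputs a point $\hat\bx$, which need not have been queried. For an error measure $e$, let $\mathcal R_e(k,n):=\inf\sup_f\mathbb E\,e(\hat\bx)$. The infimum is over $k$-query algorithms with feasible output, and the supremum is over $f$ satisfying Assumption \ref{as:f}.
\end{definition}

\section{A Sparse Hard Family for \eqref{eq:P}}\label{sec:hard}
All our lower bounds follow from the next theorem.

\begin{theorem}\label{thm:hard}
Fix $p\in(0,1]$, $K\ge1$ and $\gamma_0>0$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le k\le n^K$, there is a random function $f$ satisfying Assumption \ref{as:f} and $\|\nabla f(\bm0)\|\le1$, with the following properties.
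\begin{itemize}
\item[(i)] For every realization of $f$ and every $\bx\in\R^n$, there is a set $S\subseteq[n]$ with
\[
\|\bx_S\|_p^p\le\gamma_0\qquad\text{and}\qquad c\,x_i^2\le x_i\nabla_if(\bx)\le x_i^2\quad\text{for all }i\notin S.
\]
\item[(ii)] The output of any $k$-query algorithm satisfies $\|\nabla f(\hat\bx)\|_\infty\ge c/\sqrt k$ with probability at least $3/4$.
\end{itemize}
\end{theorem}

\subsection{Main Construction Framework}
Up to scaling, the function is $\frac12\|\bx\|^2-H(\bx)$, where $H$ hides a sequence of sparse keys that can only be learned one at a time. We begin with a short chain that spends new coordinates on each key. A clock then runs about $m$ copies of the chain in succession on the same coordinates, each shrunk by a factor of order $\sqrt m$. This multiplies the number of keys by about $m$ and divides the gradient threshold by about $\sqrt m$, which preserves the exponent $2$. It also reduces the $\ell_p$ mass of the chain. A bounded number of repetitions makes the total mass bounded.

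Fix $p\in(0,1]$ and an integer $s\ge1$, and put $\kappa=1/(4\sqrt s)$. Let $m$ be a sufficiently large integer. Constants in this section may depend on $p$, $s$ and the level $\ell$ defined below. They never depend on $m$, on the keys or on the point. We fix a smooth nonincreasing function $\zeta$ with $\zeta=1$ on $(-\infty,2]$ and $\zeta=0$ on $[3,\infty)$.

A \emph{key} is a vector $\bw\in\R^m$ with $s$ entries equal to $s^{-1/2}$ and all others zero. A vector $\by\in\R^m$ \emph{displays} $\bw$ if $\min_{i\in\I(\bw)}y_i>\max_{i\notin\I(\bw)}y_i$. A vector displays at most one key, and positive scaling does not change that key. Since $s^{-1/2}=4\kappa$,
\begin{equation}\label{eq:display}
t>0\ \text{ and }\ \|\by-t\bw\|_\infty\le\kappa t\quad\Longrightarrow\quad\by\text{ displays }\bw.
\end{equation}
A point of $(\R^m)^M$ displays $\bw$ if one of its $M$ blocks does.

\begin{definition}\label{def:chain}
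For an integer $\ell\ge0$, let $\epsilon_\ell=m^{-6-\ell/2}$ and $M=2m^{12}+\ell m$. A \emph{chain of level $\ell$} consists, for each large $m$, of a length $T\in[2^{-\ell}\epsilon_\ell^{-2},\epsilon_\ell^{-2}]$ and a rule that assigns to each sequence of keys $\bw_1,\dots,\bw_T$ two nonnegative $C^2$ functions $H,\omega$ on $(\R^m)^M$. For some constants $C$ and $b_\ell\in(0,1]$, we require the following.
\begin{itemize}
\item[(P1)] $\|H\|_{C^2}\le C$ and $\|\omega\|_{C^2}\le C$.
\item[(P2)] If $0\le\vartheta\le m^{-2}$ and $\|\bx-\nabla H(\bx)-\vartheta\nabla\omega(\bx)\|_\infty\le b_\ell\epsilon_\ell$, then $\omega(\bx)=1$.
\item[(P3)] For each $\bx$ there is a set $S$ of coordinates with $\|\bx_S\|_p^p\le C(1+m^{12}\epsilon_\ell^p)$ such that, for $i\notin S$, each of $\nabla_iH(\bx)$ and $\nabla_i\omega(\bx)$ has the form $-Ax_i$ with $0\le A\le C$.
\item[(P4)] For each $h\in[T]$ there is a $C^2$ function $H^{[h]}$, determined by $\bw_1,\dots,\bw_h$, that agrees with $H$ near every point displaying none of $\bw_h,\dots,\bw_T$. The function $\omega$ vanishes near every point that does not display $\bw_T$.
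\end{itemize}
\end{definition}
The function $\omega$ signals that the chain has been completed. The clock will use this signal to release its next key.

\subsubsection{Chain Block}
\begin{lemma}\label{lem:base}
A chain of level $0$ exists.
\end{lemma}
\begin{proof}
Let $T=m^{12}$, and put $\bw_i=\bw_T$ for $T<i\le2T$. Fix a smooth even function $\pi$ that is nondecreasing on $\R_+$, vanishes on $[0,\kappa/2]$ and equals $3$ on $[\kappa,\infty)$. For $\by=(\by_1,\dots,\by_{2T})$, set $\Psi_0=1$ and
\[
\Psi_i=\zeta\Big(\sum_{l=1}^m\pi(y_{il}-w_{il})\Big),\qquad
\Gamma_i=\frac2\kappa\sum_{l\in\I(\bw_i)}e^{4-(y_{il}-w_{il})^2}.
\]
Define
\[
\hat H=\sum_{i=1}^{2T}\Psi_{i-1}\Gamma_i,\quad \hat\omega=\sum_{i=T+1}^{2T}\Psi_i,\quad
H(\bx)=\frac{\hat H(\sqrt T\bx)}T,\quad\omega(\bx)=\frac{\hat\omega(\sqrt T\bx)}T.
\]

(P1) Since $\pi\ge0$, Taylor's formula gives $(\pi')^2\le2\pi\sup|\pi''|$. Hence $\sum_l\pi'(y_{il}-w_{il})^2\le C$ on the support of $\Psi_i$, and $\|\Psi_i\|_{C^2}\le C$. Also $\|\Gamma_i\|_{C^2}\le C$. Summands whose indices have equal parity depend on disjoint blocks. So $\hat H$ and $\hat\omega$ have values $O(T)$, gradients $O(\sqrt T)$ and Hessians $O(1)$, and rescaling gives (P1).

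(P3) The $(i,l)$ partial derivative of each of $\hat H,\hat\omega$ has the form $-A(y_{il}-w_{il})$ with $0\le A\le C$. With $\by=\sqrt T\bx$, let $S$ consist of the pairs $(i,l)$ with $w_{il}\ne0$ and $|y_{il}|\le2$. Outside $S$, the difference $y_{il}-w_{il}$ is $y_{il}$ times a number in $[1/2,3/2]$. Moreover, $\|\bx_S\|_p^p\le2Ts(2\epsilon_0)^p$.

(P2) Take $b_0=\kappa/2$. The hypothesis says that $\bg=\by-\nabla\hat H(\by)-\vartheta\nabla\hat\omega(\by)$ has $\|\bg\|_\infty\le\kappa/2$. We have $g_{il}=y_{il}+A_{il}(y_{il}-w_{il})$ with $A_{il}\ge0$, that is,
\[
y_{il}-w_{il}=\frac{g_{il}-w_{il}}{1+A_{il}}.
\]
Suppose that $\Psi_{i-1}=1$. If $w_{il}=0$, then $|y_{il}|\le\kappa/2$. Otherwise $|y_{il}-w_{il}|\le2/(1+A_{il})\le2$. The term $\Psi_{i-1}\Gamma_i$ then contributes at least $4/\kappa$ to $A_{il}$, so $|y_{il}-w_{il}|\le\kappa/2$. Therefore $\Psi_i=1$. By induction all $\Psi_i$ equal $1$, and $\omega(\bx)=1$.

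(P4) By \eqref{eq:display}, every point in the support of $\Psi_i$ displays $\bw_i$. This proves the claim about $\omega$. We obtain $H^{[h]}$ by keeping only the summands with $i\le h$.
\end{proof}

\subsubsection{Clock Block}
The clock has its own keys $\bar\bw_1,\dots,\bar\bw_m$ and a variable $\bu\in(\R^m)^m$. Let $\be_j$ have $\bar\bw_j$ in block $j$ and zeros elsewhere. These vectors are orthonormal. Let $\bu^{(j)}$ be obtained from $\bu$ by setting to zero the blocks whose parity differs from that of $j$, and put
\[
t_j=\la\be_j,\bu\ra,\qquad\bv_j=\bu^{(j)}-t_j\be_j .
\]
We call $j$ \emph{lit} at $\bu$ if $\|\bv_j\|<\kappa t_j$. At most one index of each parity is lit, because two such indices $i\ne j$ would satisfy $t_i\le\|\bv_j\|<t_j$ and also the reverse inequality.

Set $z_j=0$ if $j$ is not lit, and otherwise
\[
z_j=t_j^2(1-\rho_j)^3,\qquad\rho_j=\frac{\|\bv_j\|^2}{\kappa^2t_j^2}.
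\]
Where $j$ is lit, we have
\begin{equation}\label{eq:gradz}
\tfrac12\nabla z_j=t_j(1-3\rho_j^2+2\rho_j^3)\,\be_j-3\kappa^{-2}(1-\rho_j)^2\,\bv_j .
\end{equation}
There $z_j\le t_j^2$ and $\|\nabla z_j\|\le Ct_j$, and $\|\nabla^2z_j\|\le C$ because $\|\nabla\rho_j\|\le C/t_j$. The function $z_j$ is $C^1$ everywhere and $C^2$ where $\bu^{(j)}\ne\bm0$. These derivatives vanish where $j$ is not lit.

Let $\lambda_1=0$, $\lambda_j=1+j/m$ for $2\le j\le m$, and $\theta=10^{-3}$. With $Z=\sum_jz_j$, define the polynomials
\[
V(\bz)=\sum_j\Big(\lambda_j(Z-1)+\frac12\Big)z_j-240\sum_{i\le j-2}z_iz_j,\qquad P(\bz)=Z+\theta V(\bz).
\]
Their partial derivatives are $P_j=1+\theta V_j$ and
\begin{equation}\label{eq:Vj}
V_j=\lambda_j(Z-1)+\frac12+\sum_i\lambda_iz_i-240\sum_{i:\,|i-j|\ge2}z_i .
\end{equation}
If $\bz\ge\bm0$ and $Z\le3$, then
\begin{equation}\label{eq:Vbounds}
-722\le V_j\le11-240\sum_{i:\,|i-j|\ge2}z_i,\qquad 0\le P_j\le2,\qquad0\le P\le6 .
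\end{equation}
Since $Z\le\|\bu\|^2$, these bounds apply on the support of $\zeta(\|\bu\|^2)$. The clock potential is
\[
G(\bu)=\tfrac12\|\bu\|^2-\tfrac12\zeta(\|\bu\|^2)P(\bz(\bu)).
\]

Each ray $\R_+\be_j$ meets a valley of $G$, and for $j\ge2$ it first crosses a ridge. The factor $Z-1$ makes the valley descend from $j$ to $j+1$ and the ridge descend from $j$ to $j-1$. We cover these places and the origin by bumps. Fix smooth functions $\alpha^\pm:\R\to[0,1]$, where $\alpha^-$ equals $1$ on $[0.2,0.95]$ and has support in $[0.1,1]$, and $\alpha^+$ equals $1$ on $[1.2,1.9]$ and has support in $[1.1,2]$. With $r=\kappa/20$, the \emph{bumps} and their \emph{targets} $j^*$ are
\begin{align*}
a_0&=\zeta(\|\bu\|^2/r^2),&&&j^*&=1,\\
a_j^-&=\alpha^-(t_j)\,\zeta(\|\bu-t_j\be_j\|^2/r^2),&&2\le j\le m,&j^*&=j-1,\\
a_j^+&=\alpha^+(t_j)\,\zeta(\|\bu-t_j\be_j\|^2/r^2),&&1\le j\le m,&j^*&=j+1.
\end{align*}
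The target of $a_m^+$ is only formal. The bumps have bounded $C^2$ norms. Since $\sqrt3r<\kappa/10$, their supports are pairwise disjoint and lie in $\{\|\bu\|<3\}$, and $j$ is lit throughout the support of $a_j^\pm$. On the support of any bump other than $a_m^+$ we have $|t_{j^*}|\le1$.

The next lemma says that a small tilt toward the target removes the critical points under a bump. It is proved in Appendix \ref{app:clock}.

\begin{lemma}\label{lem:clock}
There are constants $c_0,c_1>0$ such that the following hold whenever $m$ is large and $\|\nabla G(\bu)\|\le c_0/m$.
\begin{itemize}
\item[(i)] One bump is identically $1$ near $\bu$, and the others vanish near $\bu$.
\item[(ii)] If this bump is not $a_m^+$ and its target is $j^*$, then $\|\nabla G(\bu)-\tau\be_{j^*}\|\ge c_1\tau/m$ for all $\tau>0$.
\end{itemize}
\end{lemma}

To obtain a $C^2$ function, put
\[
\tilde z_j=\big(1-\zeta(m^6t_j)\big)z_j,\qquad Q(\bu)=\tfrac12\zeta(\|\bu\|^2)P(\tilde\bz(\bu))\ \ge0 .
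\]
The function $\tilde z_j$ vanishes for $t_j\le2m^{-6}$ and equals $z_j$ for $t_j\ge3m^{-6}$. By the bounds after \eqref{eq:gradz}, it is $C^2$ with bounded Hessian, and it differs from $z_j$ by $O(m^{-6})$ in value and gradient. At most two indices contribute at any point, so
\begin{equation}\label{eq:Q}
\|Q\|_{C^2}\le C,\qquad\|\bu-\nabla Q(\bu)-\nabla G(\bu)\|\le Cm^{-6}.
\end{equation}
By \eqref{eq:display}, every point in the support of $\tilde z_j$ or $a_j^\pm$ displays $\bar\bw_j$.

\subsection{Composing the Two Blocks}
\begin{lemma}\label{lem:step}
If a chain of level $\ell$ exists, then so does a chain of level $\ell+1$.
\end{lemma}
\begin{proof}
Take $m-1$ copies $(H_j,\omega_j)$ of the given chain, each with its own $T$ keys. Order all the keys as
\[
\bar\bw_1,\ \text{keys of copy }1,\ \bar\bw_2,\ \dots,\ \text{keys of copy }m-1,\ \bar\bw_m .
\]
The new length $(m-1)T+m$ lies in $[mT/2,mT]$, as required. Let $\tau=m^{-4}$ and $\sigma^2=c_2/m$, where the constant $c_2\in(0,1]$ is chosen below. For $\bx=(\bu,\by)$, write $\hat\by=\by/\sigma$ and define $\omega(\bx)=a_m^+(\bu)$ and
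\begin{equation}\label{eq:H}
\begin{aligned}
H(\bx)={}&Q(\bu)+\sigma^2\sum_{j<m}a_j^+H_j(\hat\by)\\
&+\tau\Big[a_0(1+t_1)+\sum_{j\ge2}a_j^-(1+t_{j-1})+\sum_{j<m}a_j^+(1+t_{j+1})\,\omega_j(\hat\by)\Big].
\end{aligned}
\end{equation}
Every term is nonnegative.

(P1) This follows from \eqref{eq:Q}, the disjointness of the supports of the bumps, (P1) for the copies, and $\tau\le\sigma^2\le1$.

(P2) Put $b_{\ell+1}=b_\ell\sqrt{c_2}$, so that $b_{\ell+1}\epsilon_{\ell+1}=\sigma b_\ell\epsilon_\ell\le m^{-13/2}$. Suppose that $(\bg_u,\bg_y)=\bx-\nabla H(\bx)-\vartheta\nabla\omega(\bx)$ satisfies the hypothesis of (P2). Since $\bu$ has $m^2$ coordinates, $\|\bg_u\|\le m^{-11/2}$. By \eqref{eq:Q} and \eqref{eq:H},
\[
\|\nabla G(\bu)\|\le C(\sigma^2+m^{-2}),
\]
where $C$ does not depend on $c_2$. Choose $c_2$ so that the right-hand side is at most $c_0/m$ for large $m$. By Lemma \ref{lem:clock}(i), one bump is identically $1$ near $\bu$. We must show that it is $a_m^+$.

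If it is $a_j^+$ with $j<m$, then
\[
\bg_y=\sigma\big(\hat\by-\nabla H_j(\hat\by)-\vartheta'\nabla\omega_j(\hat\by)\big),\qquad
0\le\vartheta'=\frac{\tau(1+t_{j+1})}{\sigma^2}\le\frac{2}{c_2m^3}\le m^{-2}.
\]
Property (P2) for copy $j$ gives $\omega_j(\hat\by)=1$. So for every bump other than $a_m^+$, we have $\bg_u=\bu-\nabla Q(\bu)-\tau\be_{j^*}$. Lemma \ref{lem:clock}(ii) and \eqref{eq:Q} now give
\[
\|\bg_u\|\ge c_1m^{-5}-Cm^{-6}>m^{-11/2},
\]
a contradiction.

(P3) If $\|\bu\|\ge3$, then $H$ and $\omega$ vanish near $\bx$, and we take $S=\emptyset$. Otherwise, put in $S$ the supports of $\be_j$ for the lit indices $j$. If $\bu$ is in the support of a bump other than $a_m^+$, add the support of $\be_{j^*}$. These are at most $3s$ coordinates, each of modulus at most $3$.

Let $u_i$ be any other coordinate of $\bu$. For lit $j$, the number $t_j$ does not depend on $u_i$, and $(\bv_j)_i\in\{u_i,0\}$. By \eqref{eq:gradz} and $\zeta'\le0$, the derivatives with respect to $u_i$ of all the $\tilde z_j$, of $\zeta(\|\bu\|^2)$ and of the bumps have the form $-Au_i$ with $0\le A\le C$. The relevant factor $1+t_{j^*}$ does not depend on $u_i$. In $\nabla_iH$ and $\nabla_i\omega$, these derivatives have nonnegative bounded coefficients, by \eqref{eq:Vbounds} and \eqref{eq:H}. Hence $\nabla_iH$ and $\nabla_i\omega$ have the required form.

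The $\by$-derivatives vanish unless $\bu$ is in the support of some $a_j^+$ with $j<m$. In that case, add to $S$ the set given by (P3) for copy $j$ at $\hat\by$. The remaining $\by$-derivatives have the required form because $\tau\le\sigma^2$. In total,
\[
\|\bx_S\|_p^p\le9s+C\sigma^p(1+m^{12}\epsilon_\ell^p)\le C(1+m^{12}\epsilon_{\ell+1}^p).
\]

(P4) The claim about $\omega$ holds because $\bar\bw_m$ is the last key. Fix a position $h$, and let $j\ge0$ be the number of clock keys strictly before it. Consider a point that displays no key in position $h$ or later. Near this point, $\tilde z_i$ and $a_i^\pm$ vanish for $i>j$, so we replace them by zero in \eqref{eq:H}. What remains depends only on $\bar\bw_1,\dots,\bar\bw_{j+1}$ and on copies $1,\dots,j$. If position $h$ holds $\bar\bw_{j+1}$, this is the required $H^{[h]}$. Otherwise position $h$ is some position $h'$ of copy $j$. Then (P4) for that copy also lets us replace $H_j$ by $H_j^{[h']}$ and $\omega_j$ by zero. This removes the later keys of copy $j$ and the only remaining occurrence of $\bar\bw_{j+1}$.
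\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Choose $\ell$ with $12+\ell\ge\max\{24/p,28K\}$, and let $s=2\ell+38$. By Lemmas \ref{lem:base} and \ref{lem:step}, a chain of level $\ell$ exists. Let $m_0$ be a large constant, and let $m$ be the least integer with $m\ge m_0$ and $2^{-\ell}m^{12+\ell}\ge k+1$. Then $m^{12+\ell}\le Ck$, and for large $n$,
\[
T\ge k+1,\qquad\epsilon_\ell\ge c/\sqrt k,\qquad m^{12}\epsilon_\ell^p\le1,\qquad Mm\le m^{14}\le C\sqrt n\le n .
\]
Choose the keys independently and uniformly. Regard $H$ and $\omega$ as functions of the first $Mm$ coordinates of $\R^n$, and let $F(\bx)=\frac12\|\bx\|^2-H(\bx)$.

Fix the random seed of an algorithm that queries $F$. Consider a simulated run in which query $h$ is answered using $H^{[h]}$ in place of $H$. The algorithm may act in any fixed way on inconsistent answers. Let $\bx^1,\dots,\bx^k$ be the queries of this run, and let $\bx^{k+1}$ be its output. The point $\bx^h$ depends only on $\bw_1,\dots,\bw_{h-1}$, and it displays at most $M$ keys. So the probability that some $\bx^h$ displays some $\bw_i$ with $i\ge h$ is at most
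\[
T^2M\Big/\binom ms\le m^{2\ell+37}(s/m)^s=s^s/m\le\tfrac14 .
\]
Outside this event, (P4) and induction on $h$ show that the simulated run is the true run, and that $\omega(\bx^{k+1})=0$. Property (P2) with $\vartheta=0$ then gives $\|\nabla F(\bx^{k+1})\|_\infty>b_\ell\epsilon_\ell$.

Finally, let $C$ be the constant in (P1) and (P3), and set $f(\bx)=b^2F(\bx/b)/(1+C)$, where $b\in(0,1]$ is a constant with $2Cb^p\le\gamma_0$. Assumption \ref{as:f} and $\|\nabla f(\bm0)\|\le1$ follow from (P1), and (i) follows from (P3). Queries to $f$ and to $F$ are equivalent, which gives (ii).
\end{proof}

Since (P4) is an identity on a neighborhood, the proof also applies when the oracle returns Hessians.

\section{Complexity Analysis}\label{sec:rates}
\subsection{Lower Bounds}
\begin{proposition}\label{prop:lower}
Fix $p,\beta\in(0,1)$ and $K\ge1$. For large $n$ and $1\le k\le n^K$, the minimax errors on $\B$ satisfy
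\[
\mathcal R_E\ge c\min\{n^{1-2/p},k^{-1/2}\},\qquad
\mathcal R_D\ge c\min\{n^{1/2-1/p},k^{-1/2}\},
\]
and $\mathcal R_{E^\beta}\ge c\min\{n^{-2-4/p},k^{-1/2}\}$. Only the last constant depends on $\beta$.
\end{proposition}
\begin{proof}
Take $f$ from Theorem \ref{thm:hard} with $\gamma_0=1/2$. Let $\bx\in\B$, and let $S$ be its set from part (i).

Suppose that $\bx$ is interior. Since $\|\bx_S\|_1\le\|\bx_S\|_p\le1/2$,
\begin{equation}\label{eq:gap}
\la\nabla f(\bx),\bx\ra+\|\nabla f(\bx)\|_\infty\ge(1-\|\bx_S\|_1)\|\nabla f(\bx)\|_\infty\ge\tfrac12\|\nabla f(\bx)\|_\infty .
\end{equation}
So all three errors are at least $\frac12\|\nabla f(\bx)\|_\infty$. By Theorem \ref{thm:hard}(ii), it suffices to bound them below at every boundary point by the stated powers of $n$.

Suppose that $\bx$ is on the boundary. H\"older's inequality gives
\[
\tfrac12\le\|\bx_{S^c}\|_p^p\le n^{1-p/2}\|\bx_{S^c}\|^p .
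\]
For $i\in\I(\bx)\setminus S$, the derivative $\nabla_if(\bx)$ has the sign of $x_i$, so no multiplier $\xi\ge0$ can reduce it. Hence
\[
E(\bx)\ge c\|\bx_{S^c}\|^2\ge cn^{1-2/p},\qquad D(\bx)\ge c\|\bx_{S^c}\|\ge cn^{1/2-1/p}.
\]

For $E^\beta$, choose $i\notin S$ with $|x_i|\ge\delta:=(2n)^{-1/p}$. Then $r_i\ge c\delta$ in \eqref{eq:gp}. If $|x_i^+|\ge\frac{1-\beta}2|x_i|$, we get $E^\beta(\bx)\ge c\delta^2$, which is enough. Otherwise, $|\nabla_if(\bx)|\le|x_i|$ and \eqref{eq:gp} give $\xi\ge c\delta^{2-p}$. The sum in \eqref{eq:gp} is then zero, and its $i$th term is at most $-\delta^p/2$. So some index $l$ has
\[
|x_l|^{p-1}(|x_l^+|-|x_l|)\ge\delta^p/(2n).
\]
For this index $r_l<0$, and hence $\xi|x_l|^{p-1}\le\|\nabla f(\bx)\|\le2$. It follows that
\[
\beta|r_l|=|x_l^+|-|x_l|\ge\xi\delta^p/(4n)\ge c\delta^2/n .
\]
Therefore $E^\beta(\bx)\ge|r_lx_l^+|\ge c\delta^4/n^2$.
\end{proof}

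\subsection{A Two-query Algorithm}
Let $q=1/(1-p)$. For a vector $\bg$ with no zero entry on a nonempty set $J$, define $X(\bg,J)$ to vanish outside $J$ and to have the entries
\[
X(\bg,J)_i=-\sgn(g_i)\,|g_i|^{-q}\Big(\sum_{l\in J}|g_l|^{-pq}\Big)^{-1/p},\qquad i\in J.
\]
This is a boundary point of $\B$, and $|X(\bg,J)_i|^{p-1}$ is proportional to $|g_i|$ on $J$. Hence
\begin{equation}\label{eq:X}
-\bg\in N_{\B}(X(\bg,J)).
\end{equation}
If $J$ is large and the $|g_i|$ are comparable on $J$, this point is close to the origin, so the gradient there is close to $\nabla f(\bm0)$. Algorithm \ref{alg} finds such a set among dyadic classes. Its second query removes the loss caused by the number of classes. The parameter $\Lambda$ is a large constant depending only on $p$.

\begin{algorithm}[ht]
\caption{A Two-query Method for \eqref{eq:P}}\label{alg}
\begin{algorithmic}[1]
\State Query $\bg=\nabla f(\bm0)$.
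\State Let $I_0=\{i\mid n^{1/p}|g_i|\le\Lambda\}$ and $I_j=\{i\mid2^{j-1}\Lambda<n^{1/p}|g_i|\le2^j\Lambda\}$ for $j\ge1$.
\State Choose $j\ge0$ with $|I_j|\ge n/(2(j+1)^2)$.
\If{$j=0$} \textbf{return} the vector equal to $|I_0|^{-1/p}$ on $I_0$ and to zero elsewhere.
\EndIf
\State Query $\bg'=\nabla f(\by)$ at $\by=X(\bg,I_j)$.
\State Let $a=2^{j-1}\Lambda n^{-1/p}$ and $J=\{i\in I_j\mid|g_i'-g_i|\le a/2\}$.
\State \textbf{return} $X(\bg',J)$.
\end{algorithmic}
\end{algorithm}

The index $j$ exists because $\sum_{j\ge0}1/(2(j+1)^2)<1$. The following guarantee is proved in Appendix \ref{app:two}.

\begin{proposition}\label{prop:two}
Let $p\in(0,1)$. For every $n$ and every $f$ satisfying Assumption \ref{as:f}, Algorithm \ref{alg} returns a boundary point $\bx$ with $E(\bx)\le Cn^{1-2/p}$ and $D(\bx)\le Cn^{1/2-1/p}$, where $C$ depends only on $p$.
\end{proposition}

\subsection{Dimension-free Convergence Rates}
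One query is enough to control the initial optimality gap. Let $\Omega$ be compact and contained in $\{\|\bx\|\le R\}$, and let $\bx^0$ minimize $\la\nabla f(\bm0),\cdot\ra$ over $\Omega$. On $\Omega$, the function $f$ is within $R^2/2$ of its linearization at $\bm0$. Therefore
\begin{equation}\label{eq:init}
f(\bx^0)-\min_\Omega f\le R^2 .
\end{equation}
This applies to $\B$ with $R=1$. It applies to $\Omega_\phi$ with the $R$ of Assumption \ref{as:phi}, since subadditivity of $\phi$ gives $\|\bx\|_1\le R$ on $\Omega_\phi$.

\begin{proposition}\label{prop:upper}
Let $f$ satisfy Assumption \ref{as:f}, and let $\bx^0$ be as above.
\begin{itemize}
\item[(i)] On $\B$, for $k\ge3$, the iterates of the hybrid method satisfy
\[
\min_{0\le t\le k-2}\max\{E(\bx^t),E^\beta(\bx^t)\}\le4\big(\beta\lfloor(k-1)/2\rfloor\big)^{-1/2}.
\]
\item[(ii)] On $\B$ and on $\Omega_\phi$, we have $\mathcal R_D(k,n)\le5R/\sqrt{k-1}$ for $k\ge2$.
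\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $d$ be the decrease of $f$ in a step from $\bx$. Every FW step has $d\ge\alpha E(\bx)/2\ge0$. An untruncated one has $d\ge\min\{E(\bx)/2,E(\bx)^2/8\}$, because $\|\bm s-\bx\|\le2$.

For a GP step, \eqref{eq:gp} gives
\[
\Delta:=\la\nabla f(\bx),\bx-\bx^+\ra=\sum_{i\in\I(\bx)}r_i(|x_i|-|x_i^+|)
=\beta\sum_{i\in\I(\bx^+)}r_i^2+\sum_{i\in\I(\bx)\setminus\I(\bx^+)}r_i|x_i| .
\]
In the last sum $r_i\ge|x_i|/\beta$. Hence $\|\bx-\bx^+\|^2\le\beta\Delta$ and $d\ge\Delta/2\ge0$. Since $\|\bx\|,\|\bx^+\|\le1$, the Cauchy--Schwarz inequality on $\I(\bx^+)$ gives
\[
E(\bx)\le\sum_{i\in\I(\bx)}|r_ix_i|\le\sqrt{\Delta/\beta}+\Delta,\qquad E^\beta(\bx)\le\sqrt{\Delta/\beta}.
\]

By \eqref{eq:init}, the decreases sum to at most $1$. So both errors are at most $4\sqrt{d/\beta}$ at every step that is not truncated. As observed in \cite{early}, a truncated step is followed by a GP step. Thus at least $\lfloor(k-1)/2\rfloor$ of the first $k-1$ steps are not truncated, and the claim follows.

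(ii) This is the standard projected gradient argument, with exact projections, which cost no queries. Let $\bx^{t+1}$ minimize $\la\nabla f(\bx^t),\bx-\bx^t\ra+\|\bx-\bx^t\|^2$ over $\Omega$. Then $f$ decreases by at least $\frac12\|\bx^{t+1}-\bx^t\|^2$. Moreover,
\[
-\nabla f(\bx^t)-2(\bx^{t+1}-\bx^t)\in N_\Omega(\bx^{t+1}),
\]
so $D(\bx^{t+1})\le3\|\bx^{t+1}-\bx^t\|$. Output the endpoint of the shortest of the first $k-1$ steps, and use \eqref{eq:init}.
\end{proof}

\subsection{Minimax Rates}
\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$ and $K\ge1$. There is $n_0$ such that, for $n\ge n_0$ and $2\le k\le n^K$, the minimax errors for \eqref{eq:P} satisfy
\[
\mathcal R_E(k,n)\asymp\min\{n^{1-2/p},k^{-1/2}\},\qquad
\mathcal R_D(k,n)\asymp\min\{n^{1/2-1/p},k^{-1/2}\},
\]
with constants depending only on $p$ and $K$. If in addition $k\ge n^{4+8/p}$, then $\mathcal R_{E^\beta}(k,n)\asymp k^{-1/2}$ for each $\beta\in(0,1)$, with constants that also depend on $\beta$.
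\end{theorem}
\begin{proof}
The lower bounds are Proposition \ref{prop:lower}. For the upper bounds, use whichever of Propositions \ref{prop:two} and \ref{prop:upper} gives the smaller guarantee. In Proposition \ref{prop:upper}(i), the errors of $\bx^0,\dots,\bx^{k-2}$ are known after $k$ queries, so the best iterate can be returned. For $k=2$, Proposition \ref{prop:two} alone suffices.
\end{proof}

\begin{corollary}
Fix $p\in(0,1)$ and $K>4/p-2$. There are $c,C>0$ such that, for small $\epsilon$, the least $k$ with $\mathcal R_E(k,n)\le\epsilon$ is
\[
\Theta(\epsilon^{-2})\quad\text{if }\ \epsilon^{-2/K}\le n\le c\,\epsilon^{-p/(2-p)},\qquad\text{and at most }2\quad\text{if }\ n\ge C\epsilon^{-p/(2-p)}.
\]
\end{corollary}
\begin{proof}
In the first range, $\epsilon^{-2}\le n^K$, and $n^{1-2/p}$ is at least a large multiple of $\epsilon$. So Theorem \ref{thm:main} gives $\mathcal R_E(\lfloor c'\epsilon^{-2}\rfloor,n)>\epsilon$ for a small constant $c'$. The upper bounds follow from Propositions \ref{prop:upper}(i) and \ref{prop:two}.
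\end{proof}

The two-query shortcut is not available when the regularizer is Lipschitz.

\begin{theorem}\label{thm:lip}
Fix $K\ge1$ and a pair $(\phi,\gamma)$ satisfying Assumption \ref{as:phi}. For large $n$ and $2\le k\le n^K$, the minimax error on the set \eqref{eq:Omega} satisfies $\mathcal R_D(k,n)\asymp k^{-1/2}$. In the same range, the minimax FW gap on the unit $\ell_1$ ball is of order $k^{-1/2}$.
\end{theorem}
\begin{proof}
Take $f$ from Theorem \ref{thm:hard} with $p=1$ and $\gamma_0=\gamma/(2\phi'(0))$. At interior points, $D(\bx)\ge\|\nabla f(\bx)\|_\infty$. At a boundary point, $\sum_{i\in S}\phi(|x_i|)\le\gamma/2$, so some $i\notin S$ has $0<|x_i|\le R$. Let $\xi\bv\in N_{\Omega_\phi}(\bx)$ be as in \S\ref{sec:prelim}, and put $d=\|\nabla f(\bx)+\xi\bv\|$. The $i$th coordinate shows that $d\ge\xi\phi'(R)$. Therefore
\[
\|\nabla f(\bx)\|_\infty\le d+\xi\phi'(0)\le\big(1+\phi'(0)/\phi'(R)\big)d .
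\]
Thus $D\ge c\|\nabla f\|_\infty$ on all of $\Omega_\phi$. Theorem \ref{thm:hard}(ii) gives the lower bound, and Proposition \ref{prop:upper}(ii) gives the upper bound.

For the $\ell_1$ ball, take $p=1$ and $\gamma_0=1/2$. Then \eqref{eq:gap} bounds the FW gap from below at every feasible point. The upper bound is that of the FW method \cite{lj}, started as in \eqref{eq:init}.
\end{proof}

\begin{remark}
Some bound on $k$ in terms of $n$ is necessary, because of the warm start of Vavasis \cite{vavasis}. Query a $\delta$-net of the feasible set and minimize each of the quadratic upper models obtained. The best model gives a point whose value is within $\delta^2$ of the optimum. Starting there multiplies the bounds of Proposition \ref{prop:upper} by $O(\delta)$. Hence, for fixed $n$, the minimax errors are $o(k^{-1/2})$ as $k\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:con}
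We have determined the minimax stationarity error over the nonconvex $\ell_p$ ball for all budgets $k\ge2$ that are polynomially bounded in a large dimension $n$. In the error $E$, the $O(1/\sqrt k)$ rate of the hybrid method is optimal once $k\ge n^{4/p-2}$. Below that budget, two gradients already attain the optimal order. A scaled residual of order $n^{1-2/p}$ can therefore be reached without any iterative optimization, which should be kept in mind when choosing stopping tolerances. The minimax order for superpolynomial budgets is not settled here.

\appendix
\section{Proofs of Lemmas and Propositions}\label{app}
\subsection{Proof of Lemma \ref{lem:clock}}\label{app:clock}
Put $\eta=\|\nabla G(\bu)\|\le c_0/m$, where $c_0\le1$. The constants below do not depend on $c_0$. We have $\|\bu\|^2\le3$, since otherwise $\nabla G(\bu)=\bu$. With $\zeta$ and $\zeta'$ evaluated at $\|\bu\|^2$, define
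\[
\mu=1-\zeta'P\in[1,C],\qquad\nu_j=\zeta P_j\in[0,2],\qquad\delta_j=\nu_j-\mu .
\]
Then $\nabla G=\mu\bu-\frac12\sum_j\nu_j\nabla z_j$, and
\begin{equation}\label{eq:delta}
\delta_j\le\theta V_j,\quad\text{with equality if }\|\bu\|^2\le2.
\end{equation}

Consider the part of $\nabla G$ in the blocks with the parity of $j$. If no index of this parity is lit, this part is $\mu\bu^{(j)}$. If $j$ is lit, then by \eqref{eq:gradz} it is the orthogonal sum $A_j\bv_j+B_j\be_j$, where $1\le A_j\le C$ and
\[
B_j=-\delta_jt_j+\nu_jt_j(3\rho_j^2-2\rho_j^3).
\]
Since $0\le3\rho^2-2\rho^3\le3\sqrt\rho$ on $[0,1]$, we obtain
\begin{equation}\label{eq:B}
-\delta_jt_j\le B_j\le-\delta_jt_j+C\|\bv_j\| .
\end{equation}
Consequently, $\|\bu^{(j)}\|\le\eta$ for a parity with no lit index, and
\begin{equation}\label{eq:lit}
\|\bv_j\|\le\eta,\qquad|\delta_j|t_j\le C\eta\qquad\text{for every lit }j .
\end{equation}
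For lit $j$ we also have $0\le t_j^2-z_j\le3\|\bv_j\|^2/\kappa^2$. Hence $0\le\|\bu\|^2-Z\le C\eta^2$.

We prove (i) together with the following statement about the target $j^*$ of the bump in (i): every lit index $i$ with the parity of $j^*$ satisfies
\begin{equation}\label{eq:sign}
\delta_i\ge c/m\quad\text{if }i=j^*,\qquad\delta_i\le-c/m\quad\text{if }i\ne j^*.
\end{equation}

\emph{Case 1: $Z\le1/10$.} Here $\|\bu\|^2\le2$, so $\delta_j=\theta V_j$. For $j\ge2$, \eqref{eq:Vj} gives $V_j\le-0.9+0.5+0.2=-0.2$. By \eqref{eq:lit}, each lit $j\ge2$ has $t_j\le C\eta$. Hence $V_1\ge\frac12-C\eta^2\ge\frac14$, and so $t_1\le C\eta$ if $1$ is lit. Therefore $\|\bu\|\le C\eta<r$. The bump $a_0$ equals $1$ near $\bu$, and \eqref{eq:sign} holds with $j^*=1$.

\emph{Case 2: $Z>1/10$.} Some lit index $j$ has $z_j>1/20$, and \eqref{eq:lit} gives $|\delta_j|\le C\eta$. Thus $2\zeta\ge\nu_j\ge1-C\eta$, so $\zeta\ge1/3$. If $i$ is lit and $|i-j|\ge2$, then \eqref{eq:Vbounds} and \eqref{eq:delta} give $\delta_i\le-\theta$, and hence $t_i\le C\eta$.

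If $\|\bu\|^2\le2$, then $|V_j|\le C\eta$, and \eqref{eq:Vj} yields $\lambda_j(1-Z)\ge\frac12-C\eta$. This forces $j\ge2$ and $Z\le4/5$, and we set $j^*=j-1$. If $\|\bu\|^2>2$, then $Z\ge19/10$, and we set $j^*=j+1$.

Suppose that $i=j\pm1$ is lit. Then $i$ and $j$ are the only lit indices, so the last sum in \eqref{eq:Vj} vanishes for both. It follows that
\[
\delta_i-\delta_j=\theta\zeta\cdot(\lambda_i-\lambda_j)(Z-1).
\]
This number has modulus at least $\theta/(15m)$, and it is positive exactly when $i=j^*$. For small $c_0$ we have $|\delta_j|\le\theta/(30m)$. Together with the bound for $|i-j|\ge2$, this proves \eqref{eq:sign}.

By \eqref{eq:lit} and \eqref{eq:sign}, any lit $i\ne j$ has $t_i\le Cm\eta$. So $\|\bu-t_j\be_j\|\le Cm\eta<r$ for small $c_0$. If $j^*=j-1$, then $1/20<t_j^2\le4/5+C\eta^2$, and $a_j^-=1$ near $\bu$. If $j^*=j+1$, then $2-r^2<t_j^2\le3$, and $a_j^+=1$ near $\bu$. The supports of the bumps are disjoint, so (i) holds.

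To prove (ii), let $\eta'=\|\nabla G(\bu)-\tau\be_{j^*}\|$, and consider the blocks with the parity of $j^*$. There are three possibilities.
\begin{itemize}
\item No index of this parity is lit. Then $\mu t_{j^*}\ge\tau-\eta'$ and $\mu\|\bv_{j^*}\|\le\eta'$. Since $j^*$ is not lit, $\kappa(\tau-\eta')\le\eta'$.
\item The index $j^*$ is lit. Then $\|\bv_{j^*}\|\le\eta'$. By \eqref{eq:B} and \eqref{eq:sign}, $\tau-\eta'\le B_{j^*}\le C\eta'$.
\item An index $i\ne j^*$ of this parity is lit. Both $\be_{j^*}$ and $\bv_i$ are orthogonal to $\be_i$, so $|B_i|\le\eta'$ and $\|A_i\bv_i-\tau\be_{j^*}\|\le\eta'$. By \eqref{eq:B} and \eqref{eq:sign}, $t_i\le Cm\eta'$. Hence $\tau-\eta'\le A_i\|\bv_i\|\le Ct_i\le Cm\eta'$.
\end{itemize}
In each case $\tau\le Cm\eta'$, which is (ii). \qed

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}
At boundary points, the Cauchy--Schwarz inequality gives $E(\bx)\le\|\bx\|D(\bx)$. Write $I=I_j$, $N=|I|$ and $h=N^{-1/p}$. The choice of $j$ gives
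\begin{equation}\label{eq:h}
h\le2^{1/p}(j+1)^{2/p}n^{-1/p}.
\end{equation}
If $j=0$, then $\|\bx\|=\sqrt Nh\le Cn^{1/2-1/p}$. Taking $\xi=0$ in the normal cone gives $D(\bx)\le\|\bg_I\|+\|\bx\|\le Cn^{1/2-1/p}$, and both claims follow.

Let $j\ge1$, so that $a<|g_i|\le2a$ on $I$. By \eqref{eq:h},
\begin{equation}\label{eq:rho}
\rho:=h/a\le2^{1+1/p}(j+1)^{2/p}2^{-j}/\Lambda .
\end{equation}
Choose $\Lambda\ge1$ so that this bound implies $4^{q+1}\rho^2\le1/2$ for every $j\ge1$. The entries of $\by$ have modulus at most $2^qh$, and so
\[
\|\bg'-\bg\|\le\|\by\|\le2^q\sqrt Nh .
\]
It follows that $|I\setminus J|\le4^{q+1}N\rho^2\le N/2$. On $J$, the entries $g_i'$ and $g_i$ have the same sign, and $|g_i'|/a\in[1/2,5/2]$. In particular, the output $\bx=X(\bg',J)$ is well defined.

Define $\bm b,\bm b'\in\R^I$ by $b_i=|g_i/a|^{-q}$ on $I$, $b_i'=|g_i'/a|^{-q}$ on $J$, and $b_i'=0$ on $I\setminus J$. Then
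\[
y_i=-\sgn(g_i)\,b_i/\|\bm b\|_p,\qquad x_i=-\sgn(g_i)\,b_i'/\|\bm b'\|_p\qquad(i\in I).
\]
For all $i\in I$,
\[
|b_i-b_i'|+|b_i^p-(b_i')^p|\le C|g_i-g_i'|/a .
\]
On $J$ this holds because $t^{-q}$ and $t^{-pq}$ are Lipschitz on $[1/2,5/2]$. Outside $J$, the left side is at most $2$, while $|g_i-g_i'|/a>1/2$. Summing over $I$ gives
\[
\|\bm b-\bm b'\|\le C\sqrt N\rho,\qquad\big|\|\bm b\|_p^p-\|\bm b'\|_p^p\big|\le CN\rho .
\]
Both $\|\bm b\|_p^p$ and $\|\bm b'\|_p^p$ lie in $[cN,CN]$. Hence $1/\|\bm b\|_p$ and $1/\|\bm b'\|_p$ are at most $Ch$ and differ by at most $Ch\rho$. We conclude that
\[
\|\bx\|\le C\sqrt Nh,\qquad\|\bx-\by\|\le C\sqrt Nh\rho .
\]
By \eqref{eq:X}, $D(\bx)\le\|\nabla f(\bx)-\bg'\|\le\|\bx-\by\|$. With \eqref{eq:h} and \eqref{eq:rho}, this yields
\[
D(\bx)\le C(j+1)^{4/p}2^{-j}\,n^{1/2-1/p},\qquad E(\bx)\le C(j+1)^{6/p}2^{-j}\,n^{1-2/p}.
\]
The factors involving $j$ are bounded in terms of $p$. \qed

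\end{document}
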